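# Stable Solutions of Semidefinite Programs and Sparsity without Chordal Extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer [5] showed that a semidefinite program (SDP) can be solved entirely within a chordal extension of its density pattern. That extension can be dense even when the data are very sparse. We show that, for diagonally constrained SDPs with randomly signed data, no chordal extension is needed at any fixed accuracy, whatever the pattern.

The main result is a deterministic stability theorem for SDPs of order $n$ with bounded diagonal and $\mathcal O(n)$ normalized inequality constraints. If the central path equation $XS=\nu I$ is replaced by $X^{1/8}S=\nu I$, then the average squared sensitivity of $X^{1/2}$ to the objective has a bound that is free of the dimension. Consequently, for normalized objectives with independent entries, a solution with expected error $\varepsilon n$ has a factor that is approximately of degree $\mathrm{poly}(1/\varepsilon)$ in the data.

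When only the diagonal is constrained and the signs of the data are random, we draw three conclusions. Positive semidefinite blocks on balls of radius $\mathrm{poly}(1/\varepsilon)$ in the pattern achieve expected error $\varepsilon n$. If every row of the objective has norm at most one, so does a matrix with condition number $\exp(\mathrm{poly}(1/\varepsilon))$. On patterns of large girth, the expected optimal value is approximated by an explicit second-order cone program with no fill-in.

**Keywords:** Semidefinite programming, sparsity, central path, sensitivity analysis, random matrices.

## 1 Introduction

The primal variable $X$ of a sparse semidefinite program (SDP) is usually dense. Fukuda et al. [8] addressed this difficulty with the completion theorem of Grone et al. [10]: if the density pattern $E$ of the data is extended to a chordal pattern $F$, then only the entries of $X$ in $F$ are needed. Burer [5] rewrote the central path as an equation between sparse Cholesky factors. He obtained a polynomial primal-dual method that never leaves $F$, with the aim of avoiding dense matrices altogether.

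The remaining obstacle is $F$ itself. On one maximum cut problem in [5], the extension raises the density from 8.5% to 58.6%. For a bounded-degree expander on $n$ vertices, every chordal extension contains a clique of size proportional to $n$. It is therefore natural to ask whether an SDP really uses these long-range couplings. Some instances do, even at low accuracy (see Section 5.3). Our question is whether typical data do so when the pattern is chosen adversarially.

The answers known to us require strong assumptions on the pattern. Montanari and Sen [14] found the value of the basic relaxation on random regular graphs. Fan and Montanari [7] proved that a local algorithm attains at least $8/9$ of the SDP value on sparse Erdős–Rényi graphs, and they asked whether SDPs can be solved locally in a large class of random models. Musipatla et al. [15] determined the value for randomly signed random lifts of a fixed structure. Each of these upper bounds comes from a sharp eigenvalue estimate for the random graph in question. Similar estimates are available for random signings of regular graphs that are nearly trees out to radius about $(\log\log n)^2$ [13], and for matrices whose entries are polylogarithmically small [3]. None of them applies to an arbitrary pattern.

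We do not estimate eigenvalues. Like [5], we study a factor of the primal variable along a path of interior solutions, but we differentiate the factor with respect to the data. On the usual central path this derivative can be very large. It becomes small on average when $XS=\nu I$ is replaced by $X^{1/8}S=\nu I$, and the duality gap remains at most $2\nu n$.

This is Theorem 4.1. It is deterministic and holds for every objective. The constraints must bound the diagonal of $X$, and they may include $\mathcal O(n)$ further inequalities with bounded coefficient sums and right-hand side one. Theorem 4.2 then treats any objective with independent entries, normalized so that the optimal value is $\mathcal O(n)$. It shows that a solution with expected error $\varepsilon n$ has a factor that is approximately a sum of functions of $\mathrm{poly}(1/\varepsilon)$ entries each. The data may be sparse or dense, and they need not be centered or identically distributed.

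In Section 5 we specialize to problems that constrain only the diagonal and whose entries have independent random signs. The pattern and the magnitudes are arbitrary, subject to the normalization. We prove the following.

- Restricting $X$ to a sum of positive semidefinite blocks on the balls of radius $R$ in $E$ costs $\mathcal O(R^{-1/13}n)$ in expectation. For bounded degree and fixed accuracy, this gives $n$ blocks of constant size, regardless of the treewidth (Theorem 5.2).
- If all rows of the objective have norm at most one, some solution with expected error $\varepsilon n$ has condition number $\exp(\mathrm{poly}(1/\varepsilon))$. In particular, the usual factor $\log n$ in entropic smoothing is unnecessary (Theorem 5.4 and Corollary 5.5).
- If $E$ has girth $\ell\ge6$, the expected optimal value is within $\mathcal O(\ell^{-1/13}n)$ of an explicit second-order cone program on $E$ (Theorem 5.7).

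The constants in these three statements do not depend on $n$, on the pattern, or on its degrees.

Several ingredients are borrowed. Inverse powers of the slack matrix are the potentials used for spectral sparsification by Allen-Zhu et al. [1]. Averaging sensitivity over the edges follows Varma and Yoshida [18]. The observation that sign symmetry forces a Fourier coefficient to contain a path is taken from Chatterjee's work on spin glasses [6]. A different link between SDPs and low degree, through spectral algorithms for planted problems, is due to Hopkins et al. [12].

### 1.1 Notation and conventions

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $A\bullet B=\mathrm{tr}(A^TB)$ for the inner product, and $A\circ B$ for the entrywise product. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $|A|_1=\sum_{u,v}|A_{uv}|$. The $u$-th row of $A$ is $A_{u\cdot}$, and

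$$\varrho(A)\equiv\Big(\sum_u\|A_{u\cdot}\|^4\Big)^{1/2},\qquad\text{so that}\qquad \|A\|_F^2\le\sqrt n\,\varrho(A).$$

The matrix $[A]$ is obtained by projecting each row of $A$ onto the Euclidean unit ball.

Let $V=\{1,\dots,n\}$. The letter $e$ denotes a pair $\{u,v\}$ of distinct vertices. The matrix $B_e\in\mathcal S^n$ has ones in positions $(u,v)$ and $(v,u)$ and zeros elsewhere, and $\partial_e$ is the derivative in the direction $B_e$. The letter $c$ denotes an absolute constant whose value may change from line to line.

A square-integrable matrix function $Y$ of independent variables $(W_e)$ has an orthogonal Hoeffding decomposition $Y=\sum_UY_U$, in which $Y_U$ depends only on the variables $W_e$ with $e\in U$ (see [17, Chapter 8]). We set $Y^{\le D}=\sum_{|U|\le D}Y_U$ and say that such a function has *degree at most* $D$. If $\mathbb E_e$ averages over $W_e$ alone, the total influence of $Y$ is

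$$\mathrm{Inf}(Y)\equiv\sum_e\mathbb E\|Y-\mathbb E_eY\|_F^2=\sum_U|U|\;\mathbb E\|Y_U\|_F^2. \tag{1}$$

## 2 The Power Path

### 2.1 The SDP problem

We consider the problem

$$(P)\qquad \mathrm{val}(C)\equiv\max\{C\bullet X:\ A_k\bullet X\le1\ \ (k=1,\dots,m),\ \ X\succeq0\}$$

and its dual

$$(D)\qquad \min\Big\{\sum_ky_k:\ S\equiv\sum_ky_kA_k-C\succeq0,\ \ y\ge0\Big\}.$$

The following assumption is in force throughout.

**A1.** The first $n$ constraints are $X_{uu}\le1$ for $u\in V$. For some $\Lambda\ge1$, we have $m\le\Lambda n$ and $|A_k|_1\le\Lambda$ for all $k$.

When $m=n$, we call $(P)$ *diagonally constrained* and take $\Lambda=1$. If in addition $C$ has zero diagonal, the diagonal of $X$ can be raised to one at no cost. Then $(P)$ is the usual relaxation of maximum cut with arbitrary real weights. Assumption A1 also allows, for example, $\mathcal O(n)$ triangle inequalities.

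### 2.2 Definition of the path

For $\nu\in(0,1]$, let $\mu\equiv\nu n/m$ and consider the equations

$$X=(\nu S^{-1})^8,\qquad y_k\,(1-A_k\bullet X)=\mu\quad(k=1,\dots,m). \tag{2}$$

With the exponent 1 in place of 8, these would describe a weighted central path.

**Proposition 2.1** *The equations (2) have a unique solution with $y>0$ and $S\succ0$, and it depends smoothly on $C$. The matrix $X$ is feasible for $(P)$, and*

$$C\bullet X\le\mathrm{val}(C)\le\sum_ky_k\le C\bullet X+2\nu n. \tag{3}$$

**Proof.** The equations say that $y$ is a stationary point of

$$\sum_ky_k-\mu\sum_k\log y_k+\frac{\nu^8}{7}\,\mathrm{tr}\,S^{-7}.$$

The domain $\{y>0,\ S\succ0\}$ is nonempty by A1. The function has a positive definite Hessian, and it tends to infinity at the boundary of the domain and as $\|y\|\to\infty$. This gives existence and uniqueness, and smoothness follows from the implicit function theorem.

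Feasibility is clear from (2), so $\mathrm{tr}\,X\le n$. By Jensen's inequality,

$$\sum_ky_k-C\bullet X=m\mu+S\bullet X=\nu n+\nu\,\mathrm{tr}\,X^{7/8}\le2\nu n.$$

Weak duality gives the rest of (3). ∎

We call this family of solutions the *power path*. Our object of study is the symmetric factor

$$Y_\nu(C)\equiv X^{1/2}=(\nu S^{-1})^4,$$

whose rows have norm at most one.

### 2.3 The derivative with respect to the data

Fix $C$ and $\nu$. Let $s_1,\dots,s_n$ be the eigenvalues of $S$, and let $x_i=(\nu/s_i)^8$. The subscripts $i,j$ refer to entries in an orthonormal eigenbasis of $S$, while $u,v,w$ refer to the standard basis. For $s_i\le s_j$, put $r=s_i/s_j$ and

$$d_{ij}=d_{ji}\equiv\frac{x_i}{s_j}(1+r+\dots+r^7)\le\frac{8x_i}{s_j}. \tag{4}$$

Thus $-d_{ij}$ is the divided difference of $s\mapsto(\nu/s)^8$. Define linear maps $\mathcal K,\mathcal P:\mathcal S^n\to\mathcal S^n$ and $\mathcal G:\Re^m\to\mathcal S^n$ by

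$$(\mathcal KM)_{ij}=\sqrt{d_{ij}}\,M_{ij},\qquad \mathcal G\xi=\mu^{-1/2}\sum_k\xi_ky_k\,\mathcal KA_k,\qquad \mathcal P=\mathcal G(I+\mathcal G^*\mathcal G)^{-1}\mathcal G^*.$$

Here $I+\mathcal G^*\mathcal G$ is the scaled Schur complement matrix of (2). Note that $0\preceq\mathcal P\preceq I$.

**Proposition 2.2** *Let $\dot Y$ be the derivative of $Y_\nu$ at $C$ in the direction $\dot C$, and let $h\equiv(I-\mathcal P)\mathcal K\dot C$. Then*

$$\|\dot Y\|_F^2\le4\sum_{i,j}\frac{h_{ij}^2}{\max(s_i,s_j)}.$$

**Proof.** Put $H=-\dot S=\dot C-\sum_k\dot y_kA_k$. The formula for the derivative of a matrix function [4, Theorem V.3.3] gives $\dot X=\mathcal K^2H$. Differentiating the second equation in (2) gives $A_k\bullet\dot X=\mu\dot y_k/y_k^2$. With $\xi_k=\mu^{1/2}\dot y_k/y_k$, these relations become

$$\mathcal KH=\mathcal K\dot C-\mathcal G\xi,\qquad \xi=\mathcal G^*\mathcal KH.$$

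Hence $\mathcal KH=(I+\mathcal G\mathcal G^*)^{-1}\mathcal K\dot C=h$.

Now apply the same formula to $s\mapsto(\nu/s)^4$. For $s_i\le s_j$,

$$\dot Y_{ij}^2=\frac{x_i}{s_j^2}(1+r+r^2+r^3)^2H_{ij}^2\le\frac{4d_{ij}}{s_j}H_{ij}^2=\frac{4h_{ij}^2}{s_j}.\qquad∎$$

The following example shows why we leave the central path. Let $m=n$ be even, let $\nu\le1/4$, and use the exponent 1 in (2). Split $V$ into two halves with normalized indicator vectors $\psi_1,\psi_2$, and take $C=\psi_1\psi_1^T+\psi_2\psi_2^T$.

By symmetry, all $y_u$ equal some $y>1$. The vectors $\psi_1,\psi_2$ share an eigenvalue $\lambda$ of $X$, and the other eigenvalues equal $\nu/y$. Since $X_{uu}=1-\nu/y$, we have $\lambda\ge n/4$. Let $e$ join the two halves. Negating one half fixes $C$ and negates $B_e$, so $\partial_ey=0$ and $\partial_eX=\nu^{-1}XB_eX$. It follows that

$$\psi_1^T(\partial_eX^{1/2})\psi_2=\frac{\lambda^{3/2}}{n\nu}\ge\frac{\sqrt n}{8\nu}.$$

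The sum of $\|\partial_eX^{1/2}\|_F^2$ over a perfect matching between the halves is therefore at least of order $n^2$. Theorem 4.1 will show that, on the power path, it is $\mathcal O(n)$ for fixed $\nu$.

## 3 Technical Results

### 3.1 Estimates for the small eigenvalues of the slack

For $s>0$, let $\mathcal N_s$ be the orthogonal projection of $\mathcal S^n$ that keeps the entries $(i,j)$ with $\max(s_i,s_j)\le s$. Since $1/a=\int_a^\infty s^{-2}\,ds$, Proposition 2.2 states that

$$\|\dot Y\|_F^2\le4\int_0^\infty\|\mathcal N_sh\|_F^2\,\frac{ds}{s^2}. \tag{5}$$

We must show that the integrand is small near $s=0$. The reason is that the constraints $X_{uu}\le1$ leave very little spectral mass there, at every vertex. The amount is measured by

$$\theta(s)\equiv\min\{1,(s/\nu)^7\}.$$

**Lemma 3.1** *For all $M\in\mathcal S^n$ and $s>0$,*

$$\|\mathcal N_s\mathcal KM\|_F^2\le\frac{16\,\theta(s)}{\nu}\,|M|_1^2, \tag{6}$$

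$$\|(I-\mathcal N_s)\mathcal KM\|_F^2\le\frac{16}{s}\sum_w\Big(\sum_u|M_{wu}|\Big)^2. \tag{7}$$

*In particular, $\|\mathcal KM\|_F^2\le16|M|_1^2/\nu$.*

**Proof.** Let $Y=X^{1/2}$. Let $Q$ agree with $S^{-1}$ on the eigenvectors with $s_j\le s$ and vanish on the others. By (4) and the symmetry of $M$,

$$\|\mathcal N_s\mathcal KM\|_F^2\le16\sum_i\sum_{j:\,s_j\le s}\frac{x_i}{s_j}M_{ij}^2=16\,\|YMQ^{1/2}\|_F^2.$$

We have $Q\preceq s^7\nu^{-8}X$ and $Q\preceq\nu^{-1}X^{1/8}$. Also $X_{vv}\le1$, and so $(X^{1/8})_{vv}\le1$ by Jensen's inequality. Thus $Q_{vv}\le\theta(s)/\nu$ for all $v$. Expanding $M$ in the standard basis gives

$$\|YMQ^{1/2}\|_F\le\sum_{u,v}|M_{uv}|\sqrt{X_{uu}Q_{vv}},$$

which proves (6). Taking $s$ large proves the last assertion.

In the same way, (4) bounds the left-hand side of (7) by

$$\frac{16}{s}\sum_{i,j}x_iM_{ij}^2=\frac{16}{s}\|MY\|_F^2.$$

The $w$-th row of $MY$ has norm at most $\sum_u|M_{wu}|$, which proves (7). ∎

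The next lemma controls the response of the dual variables. It needs no bound on the condition number of the Schur complement matrix.

**Lemma 3.2** *The quantity $\tau(s)\equiv\mathrm{tr}(\mathcal N_s\mathcal P)$ satisfies*

$$\tau(s)\le4\Lambda^{3/2}\,\theta(s)^{1/2}\,\frac{n+\mathrm{val}(C)}{\nu}.$$

**Proof.** Let $N=\mathcal G^*\mathcal N_s\mathcal G$, so that $0\preceq N\preceq\mathcal G^*\mathcal G$. The function $t/(1+t)$ is concave and is at most $\sqrt t/2$. Therefore

$$\tau(s)=\mathrm{tr}\big[(I+\mathcal G^*\mathcal G)^{-1}N\big]\le\mathrm{tr}\big[(I+N)^{-1}N\big]\le\sum_k\frac{N_{kk}}{1+N_{kk}}\le\frac12\sum_k\sqrt{N_{kk}}.$$

By (6), A1, and $\mu\ge\nu/\Lambda$,

$$\sqrt{N_{kk}}=\mu^{-1/2}y_k\|\mathcal N_s\mathcal KA_k\|_F\le4\Lambda^{3/2}\theta(s)^{1/2}y_k/\nu.$$

Finally, $\sum_ky_k\le2(n+\mathrm{val}(C))$ by (3) and $\mathrm{val}(C)\ge0$. ∎

**Proposition 3.3** *Let $W\in\mathcal S^n$ have zero diagonal, and let $h_e\equiv(I-\mathcal P)\mathcal KB_e$. For all $s>0$,*

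$$\sum_eW_e^2\,\|\mathcal N_sh_e\|_F^2\le2\varrho(W)\left(\frac{32\sqrt n\,\theta(s)}{\nu}+91\sqrt{\frac{\tau(s)}{s\nu}}\right).$$

**Proof.** Write $\mathcal N=\mathcal N_s$, and split $\mathcal Nh_e=p_e-q_e$, where

$$p_e=\mathcal N(I-\mathcal P)\mathcal N\mathcal KB_e,\qquad q_e=\mathcal N\mathcal P(I-\mathcal N)\mathcal KB_e.$$

Since $|B_e|_1=2$, inequality (6) gives

$$\sum_eW_e^2\|p_e\|_F^2\le\frac{32\,\theta(s)}{\nu}\|W\|_F^2\le\frac{32\sqrt n\,\theta(s)}{\nu}\varrho(W).$$

To treat $q_e$, fix $L>0$. Call $e$ *light* if both of its endpoints $w$ satisfy $\|W_{w\cdot}\|^2\le L$, and *heavy* otherwise. Define

$$\mathcal T\xi=(I-\mathcal N)\mathcal K\sum_{e\ \mathrm{light}}\xi_eW_eB_e.$$

By (7) and the Cauchy–Schwarz inequality in each row,

$$\|\mathcal T\xi\|_F^2\le\frac{16}{s}\sum_wL\sum_{e\ni w}\xi_e^2=\frac{32L}{s}\|\xi\|^2.$$

The sum of $W_e^2\|q_e\|_F^2$ over light pairs is the squared Hilbert–Schmidt norm of $\mathcal N\mathcal P\mathcal T$. It is therefore at most

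$$\mathrm{tr}(\mathcal N\mathcal P^2)\,\|\mathcal T\|^2\le32L\,\tau(s)/s.$$

For heavy pairs we use $\|q_e\|_F^2\le\|\mathcal KB_e\|_F^2\le64/\nu$, together with

$$\sum_{e\ \mathrm{heavy}}W_e^2\le\sum_{w:\ \|W_{w\cdot}\|^2>L}\|W_{w\cdot}\|^2\le\frac{\varrho(W)^2}{L}.$$

Hence

$$\sum_eW_e^2\|q_e\|_F^2\le\inf_{L>0}\left(\frac{32L\,\tau(s)}{s}+\frac{64\,\varrho(W)^2}{\nu L}\right)\le91\,\varrho(W)\sqrt{\frac{\tau(s)}{s\nu}}.$$

The result follows from $\|p_e-q_e\|_F^2\le2\|p_e\|_F^2+2\|q_e\|_F^2$. ∎

### 3.2 Estimates for random data

For random objectives we use the following normalization. The constraint matrices are always deterministic.

**A2.** $C=C_0+W$, where $C_0\in\mathcal S^n$ is deterministic with $\|C_0\|\le1$. The matrix $W\in\mathcal S^n$ has zero diagonal and independent centered entries $W_e$, and $\mathbb E\,\varrho(W)^2\le n$.

After scaling, A2 covers bounded independent weights on any bounded-degree graph, centered adjacency matrices of Erdős–Rényi graphs of average degree at least one, and Gaussian matrices with any variance profile.

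Let $\|M\|_{\infty\to1}=\max\{z^TMx:\ z,x\in\{\pm1\}^n\}$. Grothendieck's inequality (see [2]) states that, for vectors $a_u,b_v$ of norm at most one,

$$\Big|\sum_{u,v}M_{uv}\langle a_u,b_v\rangle\Big|\le2\|M\|_{\infty\to1}. \tag{8}$$

We also need the norm

$$K(M)\equiv\max\left\{\frac{z^TMx}{n^{3/4}\|z\|_1^{1/4}}:\ 0\ne z\in\{0,\pm1\}^n,\ x\in\{\pm1\}^n\right\}\le\|M\|.$$

**Lemma 3.4** *If $W\in\mathcal S^n$ has zero diagonal and independent centered entries, then*

$$\mathbb E\|W\|_{\infty\to1}^2\le c\,n\,\mathbb E\|W\|_F^2,\qquad \mathbb E\,K(W)^2\le c\,n^{-1/2}\,\mathbb E\,\varrho(W).$$

*In particular, A2 implies $\mathbb E\,\mathrm{val}(C)\le cn$ and $\mathbb E\,K(C)^2\le c$.*

**Proof.** By symmetrization, we may multiply the entries by independent random signs at the cost of a factor 4. Condition on $W$. For $z\in\{0,\pm1\}^n$ and $x\in\{\pm1\}^n$, the bilinear form is then a Rademacher sum with variance

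$$\sum_{e=\{u,v\}}W_e^2(z_ux_v+z_vx_u)^2\le2\sum_uz_u^2\|W_{u\cdot}\|^2\le2\min\big\{\|W\|_F^2,\ \|z\|_1^{1/2}\varrho(W)\big\}.$$

There are at most $6^n$ such sums. By Hoeffding's inequality and a union bound, the expected squared maximum of at most $6^n$ Rademacher sums is at most $cn$ times their largest variance. This proves both inequalities. The last statement follows from (8) and $C_0\bullet X\le\mathrm{tr}\,X\le n$. ∎

**Lemma 3.5** *Let $C$ satisfy A2. Let $Y$ and $Z$ be random $n\times n$ matrices, possibly dependent on $C$, such that the rows of $Y$ have norm at most one and $\mathbb E\|Y-Z\|_F^2\le\gamma n$. Then*

$$\mathbb E\,\big|C\bullet(YY^T-[Z][Z]^T)\big|\le c\,\gamma^{1/8}n.$$

**Proof.** Let $\delta_u=\|Y_{u\cdot}-[Z]_{u\cdot}\|/2\in[0,1]$. Projection is nonexpansive, so $\sum_u\delta_u\le\sqrt n\,\|Y-Z\|_F$. Since $C$ is symmetric, the quantity to be bounded is $C\bullet(Y-[Z])(Y+[Z])^T$. By (8), its absolute value is at most $8\max z^TCx$, where $|z_u|=\delta_u$ and $x\in\{\pm1\}^n$.

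Write $z=\int_0^1z^t\,dt$, where $z^t_u=\mathrm{sign}(z_u)$ if $|z_u|>t$ and $z^t_u=0$ otherwise. By Jensen's inequality,

$$z^TCx\le K(C)\,n^{3/4}\int_0^1\|z^t\|_1^{1/4}dt\le K(C)\,n^{3/4}\|z\|_1^{1/4}\le K(C)\,n^{7/8}\|Y-Z\|_F^{1/4}.$$

Hölder's inequality and Lemma 3.4 complete the proof. ∎

## 4 Stability of the Power Path

We can now prove the main theorem. It involves no randomness, and the weights $W$ may be chosen after $C$.

**Theorem 4.1** *Assume A1. For every $C\in\mathcal S^n$, every $\nu\in(0,1]$, and every $W\in\mathcal S^n$ with zero diagonal,*

$$\sum_eW_e^2\,\|\partial_eY_\nu(C)\|_F^2\le10^4\,\Lambda\,\nu^{-5/2}\,\big(n+\mathrm{val}(C)\big)^{1/2}\varrho(W).$$

**Proof.** By (5), Proposition 3.3, and Lemma 3.2, the left-hand side is at most

$$8\Lambda\big(n+\mathrm{val}(C)\big)^{1/2}\varrho(W)\left(\frac{32}{\nu}\int_0^\infty\frac{\theta(s)}{s^2}\,ds+\frac{182}{\nu}\int_0^\infty\frac{\theta(s)^{1/4}}{s^{5/2}}\,ds\right).$$

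The two integrals equal $\frac76\nu^{-1}$ and $\frac{14}{3}\nu^{-3/2}$, respectively. ∎

The exponent 8 in (2) was chosen to make the second integral converge. As an illustration, suppose that $\mathrm{val}(C)=\mathcal O(n)$ and that $W$ is the adjacency matrix of a regular graph of bounded degree. For an average edge, the squared derivative of the *entire* $n\times n$ factor is then $\mathcal O(\Lambda\nu^{-5/2})$.

For random data we must pass from derivatives to finite changes of one entry. Each entry has its own intermediate points, whereas Theorem 4.1 concerns all entries at a common point. We reconcile the two by damping a small random set of entries.

**Theorem 4.2** *Assume A1 and A2, and let $\varepsilon\in(0,1]$. There are deterministic numbers $t_e\in[0,1]$ such that $Y\equiv Y_\varepsilon(C_0+t\circ W)$ has the following properties:*

*(a) $YY^T$ is always feasible for $(P)$, and $\mathbb E\big(\mathrm{val}(C)-C\bullet YY^T\big)\le c\,\varepsilon n$;*

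*(b) $\mathrm{Inf}(Y)\le c\Lambda\varepsilon^{-9/2}n$;*

*(c) $\mathbb E\|Y-Y^{\le D}\|_F^2\le c\Lambda\varepsilon^{-9/2}n/D$ for every $D\ge1$.*

**Proof.** First let the $t_e$ be random, independent of each other and of $W$. With probability $1-\varepsilon^2$ we set $t_e=1$, and otherwise $t_e$ is uniform on $[0,1]$. Write $C^t=C_0+t\circ W$.

By (3) and (8),

$$0\le\mathrm{val}(C)-C\bullet YY^T\le2\varepsilon n+4\|C-C^t\|_{\infty\to1}.$$

Since $\mathbb E\|C-C^t\|_F^2\le\varepsilon^2n$, Lemma 3.4 shows that (a) holds on average over $t$. The same lemma gives $\mathbb E\,\mathrm{val}(C^t)\le cn$.

Let $C^{t,e,a}$ denote $C^t$ with $t_e$ replaced by $a$. The matrix $Y_\varepsilon(C^{t,e,0})$ does not depend on $W_e$. Hence, for fixed $t$,

$$\mathbb E\|Y-\mathbb E_eY\|_F^2\le\mathbb E\|Y-Y_\varepsilon(C^{t,e,0})\|_F^2\le\mathbb E\,W_e^2\int_0^1\|\partial_eY_\varepsilon(C^{t,e,a})\|_F^2\,da.$$

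The law of $t_e$ dominates $\varepsilon^2$ times Lebesgue measure on $[0,1]$. Averaging over $t$, summing over $e$, and applying Theorem 4.1, we obtain

$$\mathbb E_t\,\mathrm{Inf}(Y)\le\varepsilon^{-2}\,\mathbb E\sum_eW_e^2\|\partial_eY_\varepsilon(C^t)\|_F^2\le c\Lambda\varepsilon^{-9/2}\,\mathbb E\Big[\big(n+\mathrm{val}(C^t)\big)^{1/2}\varrho(W)\Big].$$

The last expectation is at most $cn$ by the Cauchy–Schwarz inequality, so (b) also holds on average.

Both averaged quantities are nonnegative. By Markov's inequality, some $t$ makes each of them at most three times its mean. Part (c) follows from (b) and (1). ∎

**Corollary 4.3** *Let $(P)$ be diagonally constrained, assume A2, and let $D\ge1$. Let $Y$ be given by Theorem 4.2 with $\varepsilon=D^{-1/13}$, and put $Z=Y^{\le D}$. Then $[Z][Z]^T$ is feasible, and*

$$\mathbb E\big(\mathrm{val}(C)-C\bullet[Z][Z]^T\big)\le cD^{-1/13}n.$$

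**Proof.** Part (c) gives $\mathbb E\|Y-Z\|_F^2\le c\varepsilon^8n$. Combine part (a) with Lemma 3.5. ∎

Thus, for every distribution satisfying A2, normalizing the rows of a function of bounded degree solves the diagonally constrained SDP to any fixed accuracy. The function depends on the distribution, but its degree does not.

## 5 Problems with Random Signs

Throughout this section, $(P)$ is diagonally constrained. We strengthen A2 as follows.

**A3.** Assumption A2 holds with $C_0=0$, and each entry $C_e$ has the same distribution as $-C_e$.

The main example is $C=\sigma\circ W$, where $W$ is any fixed symmetric matrix with zero diagonal and $\varrho(W)^2\le n$, and the $\sigma_e$ are independent uniform signs. If all rows of $W$ have norm one, then $(I+C)^2/2$ is feasible and has expected value $n$. In that case, an additive error $\varepsilon n$ is also a relative error of at most $\varepsilon$.

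We call a matrix function $Y$ *equivariant* if $Y(\Gamma C\Gamma)=\Gamma\,Y(C)\,\Gamma$ for every diagonal matrix $\Gamma$ with entries $\pm1$. The map $Y_\nu$ is equivariant by the uniqueness in Proposition 2.1. Under A3, so is the function $Y$ of Theorem 4.2.

### 5.1 Avoiding the chordal extension

Let $E$ be the graph of pairs $e$ for which $C_e$ is not almost surely zero, and let $\mathcal B(v,R)$ be the ball of radius $R$ about $v$ in $E$. We consider the restricted problem

$$(P_R)\qquad \mathrm{val}_R(C)\equiv\max\Big\{C\bullet X:\ X=\sum_{v\in V}X^v,\ \ X_{uu}\le1\ \ (u\in V)\Big\},$$

where each $X^v\succeq0$ is supported on $\mathcal B(v,R)\times\mathcal B(v,R)$. Its dual is $(D)$ with $S\succeq0$ imposed only on the principal submatrices indexed by these balls.

The following lemma is the argument of [6], adapted to the Hoeffding decomposition.

**Lemma 5.1** *Assume A3, and let $Y$ be square-integrable and equivariant. Then $(Y^{\le R})_{uv}=0$ almost surely whenever $u\notin\mathcal B(v,R)$.*

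**Proof.** The map $C\mapsto\Gamma C\Gamma$ acts on each entry separately and preserves its law. Hence each component $Y_U$ is equivariant. Only sets $U\subseteq E$ occur in the decomposition.

Suppose that $|U|\le R$ and $u\notin\mathcal B(v,R)$. Then $u$ and $v$ lie in different connected components of the graph $(V,U)$. Let $\Gamma$ be $-1$ on the component of $u$ and $+1$ elsewhere. Conjugation by $\Gamma$ changes no variable in $U$, yet it negates $(Y_U)_{uv}$. This entry is therefore zero. ∎

**Theorem 5.2** *Let $(P)$ be diagonally constrained and assume A3. For every pattern $E$ and every $R\ge1$,*

$$0\le\mathbb E\big(\mathrm{val}(C)-\mathrm{val}_R(C)\big)\le cR^{-1/13}n.$$

**Proof.** Take $Z$ from Corollary 4.3 with $D=R$. By Lemma 5.1, the $v$-th column of $[Z]$ is supported on $\mathcal B(v,R)$. Hence $[Z][Z]^T$ is feasible for $(P_R)$. ∎

If $E$ has maximum degree $\Delta\ge2$, the blocks of $(P_R)$ have order at most $\Delta^{R+1}$. For fixed $\Delta$ and fixed accuracy, the problem therefore has $\mathcal O(n)$ variables, even when every chordal extension of $E$ has on the order of $n^2$ entries.

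### 5.2 Well-conditioned solutions

Theorem 5.2 says little when the degrees are large, because a ball may then contain all of $V$. We next prove a spectral counterpart that remains meaningful for all degrees.

Let $g=(g_e)$ be independent standard Gaussian variables, viewed as a symmetric matrix with zero diagonal. Write $I_j(f)$ for the Wiener chaos of order $j$ with kernel $f$. We use two standard facts [16, Section 2.7]. First, $\mathbb E\,I_j(f)^2\le j!\,\|f\|^2$, with equality for symmetric $f$. Second, for symmetric kernels,

$$I_j(f)\,I_j(f')=\sum_{r=0}^jr!\binom jr^2I_{2j-2r}(f\otimes_rf'), \tag{9}$$

where $\otimes_r$ contracts $r$ arguments. Bounding a matrix chaos through the flattenings of its kernel goes back to Haagerup and Pisier [11]. The point of the next lemma is that equivariance makes every flattening block diagonal.

**Lemma 5.3** *Let $Z(g)\in\mathcal S^n$ be an equivariant polynomial of degree at most $D$. Suppose that, for each $w\in V$,*

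$$\mathbb E\|Z_{w\cdot}\|^2\le1,\qquad\sum_{e\ni w}\mathbb E\|\partial Z/\partial g_e\|_F^2\le L.$$

*Then $\mathbb E\,\mathrm{tr}\,Z^4\le c\,9^D(1+L)\,n$.*

**Proof.** Let $Z_j$ be the component of $Z$ in the $j$-th chaos, with symmetric kernel $f(u,v;e_1,\dots,e_j)$. Write $\oplus$ for the symmetric difference of sets. By equivariance, $f$ vanishes unless

$$\{u\}\oplus\{v\}\oplus e_1\oplus\dots\oplus e_j=\emptyset. \tag{10}$$

For $0\le r\le j$, arrange $\sqrt{j!}\,f$ as a matrix $F_r$ with rows $(u,e_1,\dots,e_{j-r})$ and columns $(v,e_{j-r+1},\dots,e_j)$. Then $\|F_r\|_F^2=\mathbb E\|Z_j\|_F^2\le n$.

Give each row the label $\{u\}\oplus e_1\oplus\dots\oplus e_{j-r}$, and label the columns in the same way. By (10), $F_r$ is block diagonal with respect to these labels. Every label has odd cardinality, so it contains some vertex $w$. In the corresponding block, each entry has $u=w$ or has $w\in e_i$ for some $i$. By the two hypotheses, the squares of these two kinds of entries sum to at most 1 and at most $L$, respectively. Hence $\|F_r\|^2\le1+L$.

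Apply (9) to $(Z_j^2)_{uu'}=\sum_v(Z_j)_{uv}(Z_j)_{u'v}$. The kernel of the $r$-th term is $F_rF_r^T/j!$, and so

$$\big(\mathbb E\,\mathrm{tr}\,Z_j^4\big)^{1/2}\le\sum_{r=0}^j\binom jr\binom{2j-2r}{j-r}^{1/2}\|F_rF_r^T\|_F\le3^j\sqrt{(1+L)\,n}.$$

The triangle inequality for the norm $(\mathbb E\,\mathrm{tr}(\cdot)^4)^{1/4}$ now gives the result. ∎

**Theorem 5.4** *Let $(P)$ be diagonally constrained, and let $C=\sigma\circ W$, where $W\in\mathcal S^n$ is fixed, has zero diagonal, and has rows of norm at most one. For every $\varepsilon\in(0,1]$, there is a matrix $X(C)\succ0$ with unit diagonal such that*

$$\frac{\lambda_{\max}[X]}{\lambda_{\min}[X]}\le\exp(c\,\varepsilon^{-15}),\qquad\mathbb E\big(\mathrm{val}(C)-C\bullet X\big)\le c\,\varepsilon n.$$

**Proof.** Realize the signs as $\sigma_e=\mathrm{sign}(g_e)$. Put $\tilde C_e=W_e\tanh(g_e/\varepsilon^2)$ and $Y(g)=Y_\varepsilon(\tilde C)$. Then $Y$ is smooth and equivariant. Since $\mathbb E\|C-\tilde C\|_F^2\le c\varepsilon^2n$, the inequalities (3) and (8) and Lemma 3.4 give

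$$\mathbb E\big(\mathrm{val}(C)-C\bullet YY^T\big)\le c\,\varepsilon n. \tag{11}$$

For $T\subseteq V$, let $W^T$ keep only the entries of $W$ whose pair meets $T$. Its rows have norm at most one, so $\varrho(W^T)^2\le\|W^T\|_F^2\le2|T|$. Theorem 4.1, the chain rule, and $\mathbb E\,\mathrm{val}(\tilde C)\le cn$ now give

$$\sum_{e\cap T\ne\emptyset}\mathbb E\|\partial Y/\partial g_e\|_F^2\le b\sqrt{n|T|},\qquad b\equiv c\,\varepsilon^{-13/2}. \tag{12}$$

Set $\gamma=\varepsilon^8$, $D=\lceil b/\gamma\rceil$, and $L=2b^3/\gamma^2$. Let $T$ be the set of vertices $w$ with $\sum_{e\ni w}\mathbb E\|\partial Y/\partial g_e\|_F^2>L$. Applying (12) to $V$ shows that $|T|\le2bn/L=\gamma^2n/b^2$.

Obtain $Z$ from the Hermite expansion of $Y$ by deleting all terms of degree greater than $D$ and all terms that involve a pair meeting $T$. Applying (12) to $V$ and to $T$, we find

$$\mathbb E\|Y-Z\|_F^2\le bn/D+b\sqrt{n|T|}\le2\gamma n.$$

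The polynomial $Z$ satisfies the hypotheses of Lemma 5.3. Therefore $\mathbb E\,\mathrm{tr}\,Z^4\le\kappa\gamma n$ for some $\kappa\le\exp(c\varepsilon^{-15})$.

Let $Z'$ be obtained from $Z$ by replacing each eigenvalue of absolute value greater than $\sqrt\kappa$ with zero. Then $\|Z-Z'\|_F^2\le\mathrm{tr}\,Z^4/\kappa$, so $\mathbb E\|Y-Z'\|_F^2\le6\gamma n$. Shrinking rows does not increase the operator norm. Hence

$$X'\equiv\mathbb E\big([Z'][Z']^T\,\big|\,\sigma\big)$$

is feasible and satisfies $X'\preceq\kappa I$. By (11) and Lemma 3.5, its expected error is at most $c\varepsilon n$.

Finally, raise the diagonal of $X'$ to one, obtaining $X''$, and put $X=(1-\varepsilon)X''+\varepsilon I$. Then $\varepsilon I\preceq X\preceq(\kappa+1)I$, and the additional expected error is at most $\varepsilon\,\mathbb E\,\mathrm{val}(C)\le c\varepsilon n$. ∎

Methods based on the matrix exponential work with the maximizer $X_\beta$ of

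$$C\bullet X-\beta^{-1}\,\mathrm{tr}(X\log X)$$

over positive semidefinite matrices with unit diagonal. The standard estimate requires $\beta\ge\varepsilon^{-1}\log n$ for an error of $\varepsilon n$.

**Corollary 5.5** *Under the hypotheses of Theorem 5.4, for every $\beta\ge1$,*

$$\mathbb E\big(\mathrm{val}(C)-C\bullet X_\beta\big)\le c\,\beta^{-1/16}n.$$

**Proof.** Take $X$ from Theorem 5.4 with $\varepsilon=\beta^{-1/16}$. Since $\lambda_{\min}[X]\le1$, we have $\mathrm{tr}(X\log X)\le c\varepsilon^{-15}n$. Also $\mathrm{tr}(X_\beta\log X_\beta)\ge0$, because $\mathrm{tr}\,X_\beta=n$. The optimality of $X_\beta$ then gives $C\bullet X_\beta\ge C\bullet X-c\varepsilon n$. ∎

### 5.3 Patterns of large girth

In a perfect elimination ordering of a tree, each vertex has at most one later neighbor, its parent. When $E$ has no short cycles, $(P_R)$ reduces to choosing parents fractionally. Let $p_{uv}$ be the extent to which $u$ chooses its neighbor $v$, and define

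$$\mathrm{soc}(C)\equiv\max\Big\{2\sum_{\{u,v\}\in E}|C_{uv}|\,\phi_{uv}(p):\ p\ge0,\ \ \sum_vp_{uv}\le1\ \ (u\in V)\Big\},$$

where

$$\phi_{uv}(p)=\sqrt{p_{uv}(1-p_{vu})}+\sqrt{p_{vu}(1-p_{uv})}.$$

This is a second-order cone program with two three-dimensional cones per edge, and it does not depend on the signs of $C$. The construction in the next proof extends the harmonic-measure construction of [7] to arbitrary $p$. A related formula for the spectral radius of a universal cover appears in [9].

**Proposition 5.6** *If $E$ has girth greater than $2R+1$, then every $C\in\mathcal S^n$ supported on $E$ satisfies*

$$\mathrm{val}_R(C)\le\mathrm{soc}(C),\qquad(1-1/R)\,\mathrm{soc}(C)\le\mathrm{val}(C).$$

**Proof.** Let $X$ be feasible for $(P_R)$. Write $X=\sum_zzz^T$, with each $z$ supported on a ball. That ball induces a tree, which we root at its center. Let $p_{uv}$ be the sum of $z_u^2$ over those $z$ for which $v$ is the parent of $u$. Then $\sum_vp_{uv}\le X_{uu}\le1$.

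Let $\{u,v\}\in E$. If $z_uz_v\ne0$, then one of $u,v$ is the parent of the other. Over the terms in which $v$ is the parent, $z_u^2$ sums to $p_{uv}$ and $z_v^2$ sums to at most $1-p_{vu}$. The remaining terms are symmetric. The Cauchy–Schwarz inequality gives $|X_{uv}|\le\phi_{uv}(p)$, which proves the first inequality.

For the second, let $p$ be feasible. By continuity, we may assume that all $p_{uv}<1$. Attach to each $u\in V$ a new path of length $R$. Give its first edge the outward weight $1-\sum_vp_{uv}$, its other edges the outward weight 1, and all of its edges the inward weight 0.

Consider the nonbacktracking walk that first moves from $u$ to $v$ with probability $p_{uv}$. After a step from $u$ to $v$, it moves to $w\ne u$ with probability $p_{vw}/(1-p_{vu})$. For a path $\pi$, let $P(\pi)$ be its probability. Let $\sigma(\pi)$ be the product of the signs of $C$ along $\pi$, with the sign $+1$ on new edges and on zero entries.

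For $u\in V$, define a vector $a_u$ by

$$a_u(w)=\sigma(\pi)\sqrt{P(\pi)/R}$$

if there is a path $\pi$ from $u$ to $w$ of length between 1 and $R$, and by $a_u(w)=0$ otherwise. The girth condition makes $\pi$ unique, and so $\|a_u\|=1$.

Let $\{u,v\}\in E$. If both $a_u(w)$ and $a_v(w)$ are nonzero, the girth condition forces one of the two paths to be the other preceded by the edge $\{u,v\}$. Fix $k\in\{1,\dots,R-1\}$. The paths $\pi$ of length $k$ from $v$ that avoid $u$ have total probability $1-p_{vu}$, and they satisfy $P(u\pi)=p_{uv}P(\pi)/(1-p_{vu})$. Their contribution to $C_{uv}\langle a_u,a_v\rangle$ is therefore $|C_{uv}|\sqrt{p_{uv}(1-p_{vu})}/R$. Summing over $k$ and over both directions gives

$$C_{uv}\langle a_u,a_v\rangle=(1-1/R)\,|C_{uv}|\,\phi_{uv}(p).$$

The Gram matrix of the vectors $a_u$ proves the second inequality. ∎

**Theorem 5.7** *Let $(P)$ be diagonally constrained, let $E$ have girth $\ell\ge6$, and let $W\in\mathcal S^n$ be supported on $E$ with $\varrho(W)^2\le n$. For independent uniform signs $\sigma$,*

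$$\big|\,\mathbb E\,\mathrm{val}(\sigma\circ W)-\mathrm{soc}(W)\,\big|\le c\,\ell^{-1/13}n.$$

**Proof.** Take $R=\lfloor\ell/2\rfloor-1\ge2$. Theorem 5.2 and the first inequality of Proposition 5.6 give $\mathbb E\,\mathrm{val}\le\mathrm{soc}+cR^{-1/13}n$. The second inequality and Lemma 3.4 give $\mathrm{soc}-\mathbb E\,\mathrm{val}\le\mathbb E\,\mathrm{val}/(R-1)\le cn/R$. ∎

For example, let $E$ be $d$-regular with $d\ge3$, and let all $W_e=d^{-1/2}$. By the Cauchy–Schwarz inequality, $p_{uv}=1/d$ is optimal, so $\mathrm{soc}(W)=2n\sqrt{1-1/d}$. This is the value found in [14] for random regular graphs. With random signs, it holds asymptotically on every sequence of $d$-regular graphs whose girth tends to infinity, however slowly.

The same example shows that Theorem 5.2 needs the random signs. With all signs positive, $\mathrm{val}(W)=n\sqrt d$, whereas $\mathrm{val}_R(W)\le2n\sqrt{1-1/d}$ whenever the girth exceeds $2R+1$.

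## 6 Concluding Remarks

The chordal method of [5] solves every SDP to high accuracy, at a cost governed by the fill-in. We have shown that, for diagonally constrained problems with random signs and at fixed accuracy, the fill-in is unnecessary on every pattern. The underlying reason is deterministic and more general: a nearly optimal solution can be selected so that its factor has dimension-free average sensitivity to the objective.

The results have clear limits. They concern an additive error $\varepsilon n$, with polynomial dependence on $1/\varepsilon$ in the degree and the radius, and they give no new iteration bound for high-accuracy methods. We have not optimized the exponents, and the resulting block sizes are not practical. Assumption A1 excludes general equality constraints, and Section 5 treats only the diagonal ones.

Three questions remain open. What is the true rate in Theorem 5.2? Can the condition number in Theorem 5.4 be made polynomial in $1/\varepsilon$? And what is the smallest exponent in (2) for which the sensitivity is independent of the dimension?
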